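# The Limits of Minimum Description Length Guarantees for Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A desirable property of a learned representation is that no classifier built on it can overfit. Sefidgaran, Zaidi and Krasnowski showed how to certify this property through the minimum description length (MDL) of the latent variables under a permutation-symmetric prior. They left open how much better priors can achieve.

In this paper, we determine the best guarantee that such description lengths can give, over all priors, symmetries and methods of proof. For priors that see the encoder and have label-preserving symmetries, the answer is a Hellinger transport distance between the training set and the population, within a factor $\sqrt6$. When all description lengths are allowed, the answer for a fixed encoder and two classes is $\sup_k\Gamma_k/k$, up to logarithmic factors and an additive $n^{-1/2}$. Here $\Gamma_k$ is the worst generalization error of a decoder that receives $k$ independent latent samples.

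For a Gaussian encoder in dimension $m\ge4$, the existing bound does not vanish. The two optimal bounds have exact orders $n^{-1/m}$ and $n^{-2/m}$, while every decoder generalizes at rate $n^{-1/2}$. The lower bounds come from nonlinear maps of the posterior that increase overfitting without increasing any description length.

## 1 Introduction

Many learning algorithms have two parts: an encoder that maps an input to a random latent variable, and a decoder that predicts the label from that variable. A generalization bound is *decoder-free* if it depends only on the encoder and holds however the decoder is trained. Such bounds identify which properties of a representation prevent overfitting.

**MDL of latent variables.** Building on Blum and Langford [1], Sefidgaran, Zaidi and Krasnowski [2, Theorem 4] proved that, with $n$ examples and $K$ classes,

$$
\mathbb E[\mathrm{gen}]\le 2\sqrt{\frac{2\,\mathrm{MDL}_{\rm III}+K+2}{n}}. \tag{1}
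$$

Here $\mathrm{MDL}_{\rm III}$ is the least expected relative entropy between the law of the training and ghost latent variables and a *type-III* prior. Such a prior may see the data and the encoder, but must be invariant under all label-preserving permutations. The authors proposed looking for priors that better capture the structure of the encoder.

Later work added fast rates and Gaussian mixture priors [3], and treated multiview learning and regression [4]. Futami and Fujisawa [5] observed that a KL term in a related bound for autoencoders need not vanish, and addressed this by changing the symmetry. We ask where improvements of this kind must stop.

**Limitations of information-theoretic bounds.** Known negative results concern the information that a model carries about its training set [6, 7]. That information is zero for the encoders in our examples. The idea of studying the sharpest bound compatible with a given information measure appears in [8]. We apply it to a whole family of description lengths at once.

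**Channel comparison and soft covering.** Our lower bounds use the *more capable* order of Körner and Marton [9] and its classical tensorization [10]. Decoder-free generalization is closely related to soft covering [11], whose $n^{-1/2}$ rate for Gaussian channels is due to Goldfeld et al. [12]. Transport distances between features were used by Chuang et al. [13] to bound the error of Lipschitz classifiers. Here they also give lower bounds, and the decoder is unrestricted.

**Contributions.** Our results are the following.

- We characterize the best bound obtainable from label-preserving symmetries, for both fixed and learned encoders (Theorem 1). Transpositions alone attain it within a constant factor.
- We prove a decoder-free bound from paired (type-I) symmetry, with no dependence on $K$ (Theorem 2).
- We bound from both sides the best guarantee obtainable from all description lengths together (Theorem 3). The lower bounds persist under lossy compression in total variation (Theorem 4).
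- We find the exact rates for two Gaussian encoders (Theorems 5 and 6):

| | Inputs in $[0,1]^m$, $m\ge4$ | Inputs in $\{\pm1\}^m$, $n\le \exp(m/8)/16$ |
|---|---|---|
| Bound (1) | $\Omega(1)$ | $\Omega(1)$ |
| Best bound from label-preserving symmetries | $\Theta(n^{-1/m})$ | $\Theta(1)$ |
| Best bound from all description lengths | $\Theta(n^{-2/m})$ | $\Theta(1/\log n)$ |
| Generalization error of the worst decoder | $O(n^{-1/2})$ | $O(n^{-1/2})$ |

**Notation.** Logarithms are natural, spaces are standard Borel, and maps are measurable. For laws $P,Q$ with densities $p,q$, let $B(P,Q)=\int\sqrt{pq}$. The Hellinger distance is $h=\sqrt{1-B}$. We write $\mathrm{TV}$ for total variation distance and $\mathrm{JS}$ for Jensen–Shannon divergence. We use the standard inequalities

$$
2\max(\mathrm{TV}^2,h^2)\le D_{KL},\qquad \max(\mathrm{TV}^2,h^2)\le1-B^2\le2h^2,\qquad h^2\log2\le \mathrm{JS}\le h^2. \tag{2}
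$$

The last pair follows by integrating [14, eq. (1.4)]. For a vector $v$ and a permutation $\pi$, let $v_\pi=(v_{\pi(i)})_i$.

**Problem setup.** Let $n,K\ge2$, and let $Z_i=(X_i,Y_i)$, $i\in[2n]$, be i.i.d. with law $\mu$ on $\mathcal X\times[K]$. Write $\mathbf Z=(Z_i)_i$. The first $n$ examples form the training set $S$, and the others form the ghost set. The learning algorithm has an independent random seed $\omega$.

An *encoder* $e$ maps $(x,S,\omega)$ to a law $\Theta_x$ on some latent space. It is *fixed* if it ignores $(S,\omega)$. We write $\Theta_i=\Theta_{X_i}$ and draw $U_i\sim\Theta_i$ conditionally independently. A *decoder* is a kernel $g(y|u)$, which may depend on $(S,\omega)$. Define

$$
\ell_g(\theta,y)=1-\int g(y|u)\,\theta(du),\qquad
\mathrm{gen}(e,g)=\mathbb E_{(X,Y)\sim\mu}\,\ell_g(\Theta_X,Y)-\frac1n\sum_{i\le n}\ell_g(\Theta_i,Y_i).
$$

The quantity that a decoder-free bound must control is

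$$
\Gamma(e)=\sup_g\mathbb E[\mathrm{gen}(e,g)].
$$

## 2 Optimal bounds in terms of conditional description lengths

### 2.1 Description framework

We first put the various priors into one framework.

**Definition 1 (Schemes).** A *scheme* $\sigma$ draws, from $(\mathbf Z,\omega)$ and fresh randomness, a permutation $\Pi$ of $[2n]$ and side information $C$. Its description length is

$$
\mathrm{MDL}_\sigma(e)=\inf_{\mathbf Q}\mathbb E\,D_{KL}\Big(\bigotimes_{i\le2n}\Theta_{\Pi(i)}\,\Big\|\,\mathbf Q(\cdot|C)\Big)=I(\mathbf Z,\omega,\Pi;\mathbf U_\Pi\mid C). \tag{3}
$$

The scheme is *conditional* if $C$ determines $(\mathbf Z,\omega)$ and $Y_{\Pi(i)}=Y_i$ for every $i$.

Suppose that $C=(\mathbf Z,\omega)$ and that $\Pi$ is uniform on a group $G$, which may depend on $C$. Then (3) is the least expected divergence from $\bigotimes_i\Theta_i$ to a $G$-invariant prior. Indeed, permuting the posterior does not change its divergence to such a prior, and the minimizer in (3), the conditional law of $\mathbf U_\Pi$, is invariant. In particular, $\mathrm{MDL}_{\rm III}$ comes from a conditional scheme.

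Other schemes give the following quantities.

- Let $\Pi$ swap each pair $(i,n+i)$ independently with probability $1/2$, and let $C=\mathbf Z_\Pi$. This is the type-I symmetry of [2] applied to latent variables. We denote its description length by $\mathrm{MDL}_{\rm I}$. A uniform permutation gives type II.
- For a fixed encoder, $\Pi=\mathrm{id}$ and $C=(S,\omega)$ give $nI(X;U)$. Adding the ghost labels to $C$ gives $nI(X;U|Y)$.

**Definition 2 (MDL bounds).** An *MDL bound* is a nondecreasing function of the family $(\mathrm{MDL}_\sigma(e))_\sigma$ that is at least $\Gamma(e)$ for every encoder $e$. It may depend on $\mu$, $n$ and $K$. It is *conditional* if it uses only conditional schemes.

Monotonicity expresses that a bound stays valid when a suboptimal prior is used. An infimum of MDL bounds is an MDL bound, so the symmetry may be optimized after seeing the encoder.

Write $\tilde e\preceq e$ if $\mathrm{MDL}_\sigma(\tilde e)\le\mathrm{MDL}_\sigma(e)$ for all schemes. Write $\tilde e\preceq_c e$ if this holds for all conditional schemes. Define

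$$
\Gamma_{\rm all}(e)=\sup_{\tilde e\preceq e}\Gamma(\tilde e),\qquad \Gamma_{\rm cond}(e)=\sup_{\tilde e\preceq_c e}\Gamma(\tilde e).
$$

Directly from Definition 2, $\Gamma_{\rm all}$ is the smallest MDL bound and $\Gamma_{\rm cond}$ is the smallest conditional one. Thus $\Gamma\le\Gamma_{\rm all}\le\Gamma_{\rm cond}$, and $\Gamma_{\rm cond}$ is at most the right side of (1).

Call a map $T$ between spaces of laws *nonexpansive* if $D_{KL}(T(P)\|T(Q))\le D_{KL}(P\|Q)$ for all $P,Q$.

**Lemma 1.** *Fix a scheme $\sigma$. Suppose that $\tilde\Theta_{\Pi(i)}=T_{i,C}(\Theta_{\Pi(i)})$ for every $i$, where each $T_{i,C}$ is a nonexpansive map determined by $C$. Then $\mathrm{MDL}_\sigma(\tilde e)\le\mathrm{MDL}_\sigma(e)$.*

The proof is in Appendix B.1. Post-processing the latent variable is a nonexpansive map, and it cannot increase $\Gamma$. However, the lemma does not require $T$ to be linear, and nonlinear maps can increase $\Gamma$ greatly.

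### 2.2 Optimal bounds using label-preserving symmetries

For $\rho\in\{h,\mathrm{TV}\}$, define a metric on labelled laws by

$$
c_\rho\big((\theta,y),(\theta',y')\big)=\begin{cases}\rho(\theta,\theta'),&y=y',\\1,&y\ne y'.\end{cases}
$$

Given $(S,\omega)$, let

$$
\mathsf W_\rho(e)=\inf\mathbb E\,c_\rho\big((\Theta_I,Y_I),(\Theta_X,Y)\big),
$$

where the infimum is over couplings of $I\sim\mathrm{Unif}[n]$ and $(X,Y)\sim\mu$. Define $\mathsf W_\rho^\delta$ in the same way with cost $\min(c_\rho,\delta)$.

**Theorem 1.** *Suppose that the label is a function of the input, and let $e$ be any encoder.*

*i. We have*

$$
\frac1{\sqrt2}\max\{\mathbb E\mathsf W_h(e),\mathbb E\mathsf W_{\rm TV}(e)\}\le\Gamma_{\rm cond}(e)\le\sqrt3\,\mathbb E\mathsf W_h(e).
$$

*ii. Let $a=a(S,\omega)$ be the empirical risk of some decoder for $e$, and put $v=a(1-a)$. For every $\eta>0$, there are an encoder $\tilde e\preceq_c e$ and a decoder $\tilde g$ with the same empirical risk such that*

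$$
\mathbb E[\mathrm{gen}(\tilde e,\tilde g)]\ge\mathbb E\big[\sqrt v\,\mathsf W_h^{\sqrt v/2}(e)\big]-\eta.
$$

The proof is in Appendix B.2. The assumption on labels loses nothing for distribution-free bounds such as (1). One can append the label to the input as a coordinate that $e$ ignores, which changes neither $\Gamma(e)$, nor $\mathsf W_\rho(e)$, nor any description length.

The upper bound uses only schemes that transpose one training example with one ghost example. Therefore, all other label-preserving symmetries and all multi-letter priors together improve on transpositions by at most a factor $\sqrt6$. Part ii extends the obstruction to fast-rate bounds that also use the empirical risk, such as those derived from [3].

## 3 Optimal bounds in terms of arbitrary description lengths

### 3.1 A bound using type-I symmetric priors

A conditional prior knows the encoder, so it does not measure how strongly the encoder depends on the training set. A type-I prior does. This symmetry was set aside for latent variables in [2], because the decoder also depends on $S$. We show that one additive term accounts for the decoder.

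For laws $P_1,\dots,P_n$ with densities $p_i$ relative to any common measure $\nu$, let

$$
\varrho(P_1,\dots,P_n)=\frac1n\int\Big(\sum_{i\le n}p_i^2\Big)^{1/2}d\nu,\qquad \varrho(e)=\mathbb E\,\varrho(\Theta_{n+1},\dots,\Theta_{2n}).
$$

This quantity lies in $[n^{-1/2},1]$. It is small when the posteriors of fresh inputs overlap.

**Theorem 2.** *For every encoder and every $K$,*

$$
\Gamma(e)\le7\sqrt{\frac{\mathrm{MDL}_{\rm I}(e)}n}+2\varrho(e).
$$

The proof is in Appendix B.3.

**Relation to the structure of the encoder.** If the encoder class induces at most $N$ vectors of posteriors on any $2n$ inputs, then $\mathrm{MDL}_{\rm I}\le\log N$. In particular, $\mathrm{MDL}_{\rm I}=0$ for a fixed encoder. The term $\varrho$ is not a description length, and the next result shows how well description lengths can control it.

### 3.2 Optimal bounds using all schemes

Let $e^k$ be the encoder with posteriors $\Theta_x^{\otimes k}$, and define

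$$
\Lambda(e)=\sup_{k\ge1}\frac{\Gamma(e^k)}k.
$$

**Theorem 3.** *There is an absolute constant $A$ for which the following statements hold.*

*i. For every encoder,*

$$
\Lambda(e)\le\Gamma_{\rm all}(e)\le7\sqrt{\frac{\mathrm{MDL}_{\rm I}(e)}n}+A\log^3n\cdot\sup_{k\ge1}\frac{\varrho(e^k)}k.
$$

*ii. If $e$ is fixed and $K=2$, then*

$$
\Lambda(e)\le\Gamma_{\rm all}(e)\le A\log^3n\cdot\big(\Lambda(e)+n^{-1/2}\big).
$$

The proof is in Appendix B.4. The lower bound uses an encoder that outputs $k$ latent samples with probability $1/k$ and an erasure otherwise. Part ii says that this construction is essentially the only obstruction.

The new encoder uses the same weights as $e$. Hence the lower bound also applies to bounds that add the mutual information, or the conditional mutual information [15], between the encoder's weights and the data.

### 3.3 Lossy compressibility

The lossy bound of [2] replaces $e$ by an encoder $\hat e$ on the same latent space and adds the change in generalization error. If that change is known exactly, a constant $\hat e$ already gives the true error up to $O(\sqrt{K/n})$. To obtain a guarantee, one must bound the change by other means. An input-by-input bound valid for every decoder is

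$$
\Delta(e,\hat e)=\frac1n\sum_{i\le2n}\mathbb E\,\mathrm{TV}(\Theta_i,\hat\Theta_i),\qquad \Gamma(e)\le\Gamma(\hat e)+\Delta(e,\hat e). \tag{4}
$$

**Theorem 4.** *For all $e$ and $\hat e$,*

$$
\Gamma_{\rm all}(\hat e)+\Delta(e,\hat e)\ge\Lambda(e).
$$

*If the label is a function of the input, then also $\Gamma_{\rm cond}(\hat e)+\Delta(e,\hat e)\ge\mathbb E\mathsf W_{\rm TV}(e)/\sqrt2$.*

The proof is in Appendix B.5.

## 4 Examples

In this section $K=2$, and the label is an arbitrary function of the input.

**Theorem 5 (Fixed dimension).** *Let $m\ge4$, let $X$ be uniform on $[0,1]^m$, and let $\Theta_x=\mathcal N(x,\mathrm I_m)$. With constants depending only on $m$,*

$$
\Gamma(e)=O(n^{-1/2}),\quad \Gamma_{\rm all}(e)\asymp n^{-2/m},\quad \Gamma_{\rm cond}(e)\asymp n^{-1/m},\quad \mathrm{MDL}_{\rm III}(e)=\Omega(n).
$$

Thus no type-III prior makes (1) vanish. A better symmetry gives a vanishing bound, and allowing all schemes doubles its exponent. For $m\ge5$, no MDL bound reaches the true rate. The upper bound on $\Gamma_{\rm all}$ uses the Sobolev inequality, which removes the logarithms of Theorem 3.

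**Theorem 6 (High dimension).** *Let $X$ be uniform on $\{\pm1\}^m$, let $\Theta_x=\mathcal N(x/\sqrt m,\mathrm I_m)$, and let $2\le n\le\exp(m/8)/16$. Then $I(X;U)\le1/2$ and, with absolute constants,*

$$
\Gamma(e)\le\frac4{\sqrt n},\qquad \Gamma_{\rm all}(e)\asymp\frac1{\log n},\qquad \Gamma_{\rm cond}(e)\ge\frac14.
$$

For this encoder, $16/\epsilon^2$ examples make the expected generalization error of every decoder at most $\epsilon$. When $m\gg1/\epsilon$, an MDL bound needs $\exp(\Theta(1/\epsilon))$ examples to certify this. A conditional MDL bound needs $\exp(\Omega(m))$ examples to certify any value below $1/4$.

The proofs are in Appendices B.6 and B.7. The lower bounds on $\Gamma_{\rm all}$ and $\Gamma_{\rm cond}$ go through $\Lambda$ and $\mathsf W_{\rm TV}$, so they also hold for the lossy bounds of Section 3.3.

# Appendices

Appendix A discusses the scope of the results and open questions. Appendix B contains the proofs.

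## A Conclusion and future directions

Latent description lengths can certify much more than (1) does, but not the true decoder-free error. They are monotone under all nonexpansive maps of the posterior, and generalization is not.

The lower bounds apply to every bound covered by Definition 2. They do not apply to bounds that restrict the decoder, exploit the parametric form of the posteriors, or use other functionals of them. For example, Theorem 2 uses $\varrho$ and gives $O(n^{-1/2})$ in both examples.

Two questions remain open. The first is whether the logarithms in Theorem 3 are needed. The second is whether its part ii has an analogue for learned encoders and many classes.

## B Proofs

### B.1 General proof techniques

The lower bounds use Lemma 1 to construct dominated encoders. The upper bounds use a partial converse, Lemma 2 below.

*Proof of Lemma 1.* We follow the tensorization argument for more capable channels [9, 10]. Put $D=(\mathbf Z,\omega,\Pi)$. Given $(D,C)$, draw all $V_i\sim\Theta_{\Pi(i)}$ and $\tilde V_i\sim\tilde\Theta_{\Pi(i)}$ independently.

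Fix $i$, let $R=(\tilde V_{<i},V_{>i})$, and let $\bar\Theta$ be the conditional law of $V_i$ given $(R,C)$. Since $T_{i,C}(\bar\Theta)$ is a function of $(R,C)$, the variational formula for mutual information gives

$$
\begin{aligned}
I(D;\tilde V_i|R,C)&\le\mathbb E\,D_{KL}\big(T_{i,C}(\Theta_{\Pi(i)})\|T_{i,C}(\bar\Theta)\big)\\
&\le\mathbb E\,D_{KL}(\Theta_{\Pi(i)}\|\bar\Theta)=I(D;V_i|R,C).
\end{aligned}
$$

Adding $I(D;R|C)$ yields $I(D;\tilde V_{\le i},V_{>i}|C)\le I(D;\tilde V_{<i},V_{\ge i}|C)$. Apply this for $i=1,\dots,2n$. ∎

**Lemma 2.** *If $\tilde e\preceq e$, then almost surely, for all $i\ne j$,*

$$
\max\{\mathrm{TV}(\tilde\Theta_i,\tilde\Theta_j),h(\tilde\Theta_i,\tilde\Theta_j)\}\le\sqrt3\,h(\Theta_i,\Theta_j).
$$

*If $\tilde e\preceq_c e$, the same holds almost surely on $\{Y_i=Y_j\}$.*

*Proof.* Let $E$ be an event determined by $(\mathbf Z,\omega)$, and take $C=(\mathbf Z,\omega)$. On $E$, let $\Pi$ transpose $i$ and $j$ with probability $1/2$. In all other cases let $\Pi=\mathrm{id}$. This scheme is conditional if $E\subseteq\{Y_i=Y_j\}$. Its description length is $\mathbb E[\mathbf 1_EJ]$, where

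$$
J=\mathrm{JS}(\Theta_i\otimes\Theta_j,\ \Theta_j\otimes\Theta_i).
$$

Since $E$ is arbitrary, the corresponding quantity for $\tilde e$ satisfies $\tilde J\le J$ almost surely on the relevant event. The two product laws have coefficient $B(\Theta_i,\Theta_j)^2$. Hence (2) gives

$$
\big(1-B(\tilde\Theta_i,\tilde\Theta_j)^2\big)\log2\le\tilde J\le J\le1-B(\Theta_i,\Theta_j)^2\le2h(\Theta_i,\Theta_j)^2.
$$

Use (2) once more, together with $2/\log2<3$. ∎

### B.2 Proof of Theorem 1

**Upper bound.** Let $\tilde e\preceq_c e$, and apply Lemma 2 with $j=n+1$. For almost every $(S,\omega)$, for $\mu$-almost every $(x,y)$, and for all $i\le n$ and all $g$,

$$
\ell_g(\tilde\Theta_x,y)-\ell_g(\tilde\Theta_i,Y_i)\le c_{\rm TV}\big((\tilde\Theta_x,y),(\tilde\Theta_i,Y_i)\big)\le\sqrt3\,c_h\big((\Theta_x,y),(\Theta_i,Y_i)\big).
$$

Integrating against a coupling and taking the infimum gives $\mathrm{gen}(\tilde e,g)\le\sqrt3\,\mathsf W_h(e)$.

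**A potential.** Fix $\rho\in\{h,\mathrm{TV}\}$, $\eta>0$, and $\delta=\delta(S,\omega)\in[0,1]$. Put $c=\min(c_\rho,\delta)$. Kantorovich duality [16], with one marginal finitely supported, states that

$$
\mathsf W_\rho^\delta(e)=\sup_{\beta\in\mathbb R^n}\Big\{\mathbb E_\mu\min_i\big[\beta_i+c((\Theta_X,Y),(\Theta_i,Y_i))\big]-\frac1n\sum_i\beta_i\Big\}.
$$

It applies here because each $(x,y)$ can be replaced by its vector of $n$ costs, which lies in $[0,1]^n$.

The objective is continuous in $\beta$. Choose the first vector in an enumeration of $\mathbb Q^n$ that comes within $\eta$ of the supremum. This choice is measurable. For *every* law $\theta$ on the latent space, define

$$
\varphi(\theta,y)=\min_i\big[\beta_i+c((\theta,y),(\Theta_i,Y_i))\big]-\min_i\beta_i.
$$

Then $\varphi\in[0,\delta]$, and $\varphi(\cdot,y)$ is $1$-Lipschitz for $\rho$. Put $\bar\varphi=\frac1n\sum_{i\le n}\varphi(\Theta_i,Y_i)$. Since $\varphi(\Theta_i,Y_i)\le\beta_i-\min_j\beta_j$,

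$$
\mathbb E_\mu\varphi(\Theta_X,Y)-\bar\varphi\ge\mathsf W_\rho^\delta(e)-\eta. \tag{5}
$$

**The dominated encoder.** Let $t=b+\kappa\varphi$, where $b$ and $\kappa\in[0,1]$ depend on $(S,\omega)$. Suppose that the range of $t$ lies in an interval on which

$$
r(1-r)\ge\kappa^2/4. \tag{6}
$$

For each label $y$, fix another label $y^+$. Let $T_y(\theta)$ be the law on $[K]$ with mass $t(\theta,y)$ at $y^+$ and the remaining mass at $y$. The binary divergence between $p$ and $q$ equals $\int_q^p\frac{p-r}{r(1-r)}\,dr$. So, when $\kappa>0$, (6) and (2) give

$$
D_{KL}(T_y(P)\|T_y(Q))\le\frac2{\kappa^2}\big(t(P,y)-t(Q,y)\big)^2\le2\rho(P,Q)^2\le D_{KL}(P\|Q).
$$

When $\kappa=0$, the map is constant. In both cases it is nonexpansive.

Define $\tilde\Theta_x=T_{y(x)}(\Theta_x)$, where $y(x)$ is the label of $x$. In a conditional scheme, $\tilde\Theta_{\Pi(i)}=T_{Y_i}(\Theta_{\Pi(i)})$, and $C$ determines $T_{Y_i}$. Lemma 1 therefore gives $\tilde e\preceq_c e$. The identity decoder has loss $t(\Theta_x,y)$. By (5), its generalization error is at least $\kappa\mathsf W_\rho^\delta(e)-\eta$.

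**Part i.** Take $\delta=1$, $\kappa=1/\sqrt2$ and $t=\frac12+\kappa(\varphi-\frac12)$. On $[\frac12-\frac\kappa2,\frac12+\frac\kappa2]$ we have $r(1-r)\ge1/8$, so (6) holds. Let $\eta\to0$.

**Part ii.** Take $\kappa=\sqrt v$, $\delta=\sqrt v/2$ and $t=a+\kappa(\varphi-\bar\varphi)$. The empirical risk is exactly $a$, and $|t-a|\le v/2$. On this interval $r(1-r)\ge v/2$, so (6) holds. ∎

### B.3 Proof of Theorem 2

Write $M=\mathrm{MDL}_{\rm I}(e)$ and $\mathbf A=((\Theta_i,Y_i))_{i\le2n}$. Let $\Pi$ be the permutation of the type-I scheme, and let $\Pi'$ be an independent copy. These permutations commute and are involutions.

**A comparison inequality.** We claim that every $F$ with $|F(\mathbf a)-F(\mathbf a')|\le\frac1n\sum_ic_{\rm TV}(a_i,a_i')$ satisfies

$$
\mathbb EF(\mathbf A)\le\mathbb EF(\mathbf A_{\Pi'})+(2+\sqrt2)\sqrt{M/n}. \tag{7}
$$

Put $\mathbf V=\mathbf U_\Pi$ and $C=\mathbf Z_\Pi$. Let $Q_i$ be the conditional law of $V_i$ given $(V_{<i},C)$. The chain rule gives $\sum_i\mathbb ED_{KL}(\Theta_{\Pi(i)}\|Q_i)=M$. By Pinsker's inequality and Cauchy–Schwarz,

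$$
\frac1n\sum_{i\le2n}\mathbb E\,\mathrm{TV}(\Theta_{\Pi(i)},Q_i)\le\sqrt{M/n}. \tag{8}
$$

The vector $\mathbf B=((Q_i,Y_{\Pi(i)}))_i$ is a function of $(\mathbf V,C)$. Since $\Pi$ is independent of $C$, we have $I(\Pi;\mathbf B)\le I(\Pi;\mathbf V|C)\le M$.

Changing one swap changes $F(\mathbf b_\pi)$ by at most $2/n$. By the bounded-differences inequality, the centered log-moment generating function of $F(\mathbf b_{\Pi'})$ is at most $\lambda^2/(2n)$ for every $\mathbf b$. The Donsker–Varadhan argument of [15] now gives

$$
\mathbb EF(\mathbf B_\Pi)\le\mathbb EF(\mathbf B_{\Pi'})+\sqrt{2M/n}.
$$

By (8), replacing $\mathbf B$ with $\mathbf A_\Pi$ changes each of these expectations by at most $\sqrt{M/n}$. Finally, $(\mathbf A_\Pi)_\Pi=\mathbf A$, and $\Pi\Pi'$ is uniform and independent of $\mathbf A$. This proves (7).

**Two applications.** Let $\varepsilon_i$ be independent uniform signs, and define

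$$
F_0(\mathbf a)=\sup_g\frac1n\sum_{i\le n}\big[\ell_g(a_{n+i})-\ell_g(a_i)\big],\qquad R_1(\mathbf a)=\mathbb E_\varepsilon\sup_g\frac1n\sum_{i\le n}\varepsilon_i\ell_g(a_i).
$$

Define $R_2$ like $R_1$, using the last $n$ coordinates. Both $F_0$ and $R_1-R_2$ satisfy the hypothesis of (7). Moreover,

$$
\Gamma(e)\le\mathbb EF_0(\mathbf A),\qquad \mathbb EF_0(\mathbf A_{\Pi'})\le\mathbb E(R_1+R_2)(\mathbf A),\qquad \mathbb E(R_1-R_2)(\mathbf A_{\Pi'})=0.
$$

The last identity holds because swapping all pairs changes the sign of $R_1-R_2$. Applying (7) to both functions gives

$$
\Gamma(e)\le2\mathbb ER_2(\mathbf A)+2(2+\sqrt2)\sqrt{M/n}.
$$

Let $p_i$ and $y_i$ be the densities and labels of the ghost examples. Optimizing the decoder at each latent value gives

$$
R_2(\mathbf A)=\frac1n\int\mathbb E_\varepsilon\max_y\sum_{i:y_i=y}\varepsilon_ip_i\,d\nu\le\frac1n\int\Big(\sum_ip_i^2\Big)^{1/2}d\nu.
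$$

Here we bounded the maximum by the Euclidean norm and used Jensen's inequality. Since $2(2+\sqrt2)<7$, the theorem follows. ∎

### B.4 Proof of Theorem 3

We first prove a comparison lemma by chaining [17]. The links of the chain are maximum likelihood estimates from increasing numbers of latent samples.

**Lemma 3.** *Suppose that $h(\tilde P_i,\tilde P_l)^2\le3h(P_i,P_l)^2$ for all $i,l\in[n]$. Put $L=3\log n$ and $J=\lceil\log_2n\rceil$. Then*

$$
\varrho(\tilde P_1,\dots,\tilde P_n)\le40L(J+1)\sum_{j=0}^J2^{-j}\varrho\big(P_1^{\otimes2^j},\dots,P_n^{\otimes2^j}\big).
$$

*Proof.* Let $\psi_i\in L^2(\tilde\nu)$ be the square root of the density of $\tilde P_i$. Then $\|\psi_i\|=1$ and

$$
\|\psi_i-\psi_l\|^2\le\min\{2,\,6h(P_i,P_l)^2\}.
$$

On $n$-tuples of functions, consider the $L^2(\ell^4)$ norm

$$
N(f)=\Big(\int\Big(\sum_if_i^4\Big)^{1/2}d\tilde\nu\Big)^{1/2}.
$$

We have $N(\psi)^2=n\varrho(\tilde P_1,\dots,\tilde P_n)$.

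Let $p^{(k)}(u)\in\mathbb R^n$ be the vector of densities of the laws $P_i^{\otimes k}$, and put $r_k=\int\|p^{(k)}(u)\|_2\,du\ge\sqrt n$. Suppose that $f_i=\int p_i^{(k)}(u)H_u\,du$, where $H_u\in L^2(\tilde\nu)$ does not depend on $i$. Jensen's inequality gives $f_i^2\le\int p_i^{(k)}(u)H_u^2\,du$. Minkowski's inequality in $\ell^2$ then gives

$$
N(f)^2\le\int\|p^{(k)}(u)\|_2\,\|H_u\|^2\,du. \tag{9}
$$

Let $c_k$ be the least index maximizing the likelihood of the first $k$ samples. Under $P_i^{\otimes k}$, the event $c_k=l$ has probability at most $B(P_i,P_l)^k\le\exp(-kh(P_i,P_l)^2)$. A union bound gives

$$
P_i^{\otimes k}\big(h(P_{c_k},P_i)^2>L/k\big)\le n^{-2}. \tag{10}
$$

Define $f_i^{(k)}=\mathbb E_{P_i^{\otimes k}}\psi_{c_k}$. We bound three kinds of terms.

*The first term.* By (9), $N(f^{(1)})^2\le r_1$.

*The increments.* Let $k=2^j$ with $1\le j\le J$, and take $H_u=\psi_{c_k}-\psi_{c_{k/2}}$. By (10), the triangle inequality and $(1+\sqrt2)^2<6$, the set where $\|H_u\|^2>36L/k$ has probability at most $2n^{-2}$ under each $P_i^{\otimes k}$. On that set, use $\|H_u\|^2\le2$ and $\|p^{(k)}\|_2\le\|p^{(k)}\|_1$. Then (9) gives

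$$
N(f^{(k)}-f^{(k/2)})^2\le36Lr_k/k+4/n\le40Lr_k/k.
$$

The last step uses $L\ge2$, $r_k\ge1$ and $k\le2n$.

*The remainder.* For $k=2^J\ge n$, Jensen's inequality and (10) give

$$
N(\psi-f^{(k)})^2\le\sum_i\|\psi_i-f_i^{(k)}\|^2\le n(6L/k+2n^{-2})\le7Lr_1.
$$

Summing the norms yields $N(\psi)\le\sqrt{40L}\sum_{j=0}^J(2^{-j}r_{2^j})^{1/2}$. Square this and apply Cauchy–Schwarz. ∎

**Part i, lower bound.** Let $\perp$ be a new symbol, and define

$$
T_k(P)=\frac1kP^{\otimes k}+\Big(1-\frac1k\Big)\delta_\perp.
$$

Then $D_{KL}(T_k(P)\|T_k(Q))=D_{KL}(P\|Q)$. By Lemma 1, the encoder $\tilde\Theta_x=T_k(\Theta_x)$ satisfies $\tilde e\preceq e$.

Extend any decoder for $e^k$ by guessing uniformly on $\perp$. The loss on $\perp$ does not depend on the example, so the generalization error is divided by exactly $k$. Hence $\Gamma_{\rm all}(e)\ge\Gamma(e^k)/k$.

**Part i, upper bound.** Let $\tilde e\preceq e$. By Lemma 2, the ghost posteriors almost surely satisfy the hypothesis of Lemma 3. Taking expectations gives

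$$
\varrho(\tilde e)\le40L(J+1)^2\sup_k\varrho(e^k)/k.
$$

Apply Theorem 2 to $\tilde e$, and use $\mathrm{MDL}_{\rm I}(\tilde e)\le\mathrm{MDL}_{\rm I}(e)$.

**Part ii.** Write the labels as $\pm1$, and consider the i.i.d. signed measures $\xi_i=Y_i\Theta_i^{\otimes k}$. Let $\|\cdot\|_1$ denote total absolute mass. Optimizing the decoder gives

$$
\Gamma(e^k)=\frac1{2n}\mathbb E\Big\|\sum_{i\le n}(\xi_i-\mathbb E\xi_1)\Big\|_1.
$$

By Khintchine's inequality and then desymmetrization,

$$
\frac{\varrho(e^k)}{\sqrt3}\le\frac1n\mathbb E\Big\|\sum_i\varepsilon_i\xi_i\Big\|_1\le\frac2n\mathbb E\Big\|\sum_i(\xi_i-\mathbb E\xi_1)\Big\|_1+\frac1n\mathbb E\Big|\sum_i\varepsilon_i\Big|\le4\Gamma(e^k)+n^{-1/2}.
$$

Insert this into part i, where $\mathrm{MDL}_{\rm I}(e)=0$. ∎

### B.5 Proof of Theorem 4

Total variation is subadditive over products, so (4) gives $\Gamma(e^k)\le\Gamma(\hat e^k)+k\Delta(e,\hat e)$. Hence $\Lambda(e)\le\Lambda(\hat e)+\Delta(e,\hat e)$, and Theorem 3 gives the first claim.

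Using the same coupling for both encoders, the triangle inequality gives $\mathbb E\mathsf W_{\rm TV}(e)\le\mathbb E\mathsf W_{\rm TV}(\hat e)+\Delta(e,\hat e)$. Theorem 1 gives the second claim. ∎

### B.6 Proof of Theorem 5

Two Gaussians with identity covariance and means at distance $t$ satisfy

$$
h^2=1-\exp(-t^2/8)\le t^2/8,\qquad \mathrm{TV}=2\Phi(t/2)-1,
$$

where $\Phi$ is the standard normal distribution function. Define $r$ by $n(4r)^m=1/8$, so that $r\asymp n^{-1/m}$.

**The true error.** Let $p_x$ be the density of $\Theta_x$. Theorem 2 recovers the rate of [12]:

$$
\Gamma(e)\le2\varrho(e)\le\frac2{\sqrt n}\int\sup_{x\in[0,1]^m}p_x(u)\,du=\frac2{\sqrt n}\Big(1+\frac1{\sqrt{2\pi}}\Big)^m.
$$

**The type-III description length.** Some class has probability at least $1/2$. Pair its consecutive occurrences among the $2n$ examples. The expected number of pairs is at least $(n-1)/2$.

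A type-III prior is invariant under swaps within these pairs. For the group generated by those swaps, the optimal prior factorizes over pairs. Its divergence is the sum of the Jensen–Shannon terms from the proof of Lemma 2, so the expectation of this sum is a lower bound on $\mathrm{MDL}_{\rm III}$.

Given the labels, the two inputs in a pair are independent with density at most $2$. Their distance therefore exceeds $1/4$ with probability at least $1/2$. By (2), each pair contributes at least a positive constant in expectation. Thus $\mathrm{MDL}_{\rm III}=\Omega(n)$.

**The conditional bound.** At least $7/8$ of the cube lies at distance more than $r$ from all training inputs. Hence $\mathsf W_{\rm TV}=\Omega(r)$.

For the other direction, every law on $[0,1]^m$, $m\ge3$, has expected Euclidean $1$-Wasserstein distance $O_m(N^{-1/m})$ from its $N$-sample empirical measure [18, Theorem 1]. Condition on the class counts $N_1,N_2$ in $S$, and transport within each class. Correcting the class proportions costs at most $|N_1/n-\mu(Y=1)|$. Therefore,

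$$
\mathbb E\mathsf W_h\le n^{-1/2}+O_m\Big(\frac1n\sum_y\mathbb EN_y^{1-1/m}\Big)=O_m(n^{-1/m}).
$$

Theorem 1 gives $\Gamma_{\rm cond}\asymp n^{-1/m}$.

**Lower bound on $\Gamma_{\rm all}$.** Let $k=\lceil8m/r^2\rceil$, and let $\bar U$ be the average of $k$ latent samples. If exactly one training input lies within sup-norm distance $r$ of $\bar U$, the decoder outputs its label. Otherwise it guesses uniformly.

For a training input $X_i$, Chebyshev's inequality gives $\mathbb P(\|\bar U-X_i\|_\infty>r)\le1/8$. Another training input lies within sup-norm distance $2r$ of $X_i$ with probability at most $n(4r)^m=1/8$. So the expected empirical risk is at most $1/4$.

For a fresh input, $\bar U$ is independent of $S$ and has density at most $1$. The decoder therefore guesses with probability at least $7/8$, and its population risk is at least $7/16$. Theorem 3 gives

$$
\Gamma_{\rm all}(e)\ge\Lambda(e)\ge\frac3{16k}=\Omega(n^{-2/m}).
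$$

**Upper bound on $\Gamma_{\rm all}$.** Let $\tilde e\preceq e$. Then $\mathrm{MDL}_{\rm I}(\tilde e)=0$, so $\Gamma(\tilde e)\le2\varrho(\tilde e)$. Apply Lemma 2 to two ghost examples. For almost every $(S,\omega)$ and almost every $(x,x')$,

$$
\max\{\mathrm{TV},h\}(\tilde\Theta_x,\tilde\Theta_{x'})\le\sqrt{3/8}\,\|x-x'\|_2. \tag{11}
$$

Fix such a pair $(S,\omega)$, and let $\nu=\int\tilde\Theta_x\,dx$. By (11), for almost every $x$ the law $\tilde\Theta_x$ is a total variation limit of averages of $\tilde\Theta_{x'}$ over shrinking neighborhoods of $x$. These averages are absolutely continuous with respect to $\nu$, so $\tilde\Theta_x\ll\nu$. Let $\psi(x,u)$ be a jointly measurable square root of the density.

Extend $\psi$ to be even and $2$-periodic in each coordinate of $x$. Give the resulting torus its uniform probability measure. By (11) and Plancherel's identity, for almost every shift $t$,

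$$
\sum_{j\in\mathbb Z^m}|\exp(\mathrm i\pi j\cdot t)-1|^2w_j=\iint|\psi(x+t,u)-\psi(x,u)|^2\,dx\,d\nu\le\|t\|_2^2,
$$

where $w_j=\int|\hat\psi(j,u)|^2d\nu$ and $\sum_jw_j=1$. The left side is continuous in $t$, so the inequality holds for every $t$.

Let $t\to0$ along each coordinate axis. Fatou's lemma gives $\sum_j\pi^2\|j\|_2^2w_j\le m$. Thus

$$
\int\|\psi(\cdot,u)\|_{H^1}^2\,d\nu\le1+m.
$$

Put $q=m/(m-2)$, which lies in $(1,2]$. The Sobolev inequality on the torus states that $\|f\|_{2q}^2\le C_m\|f\|_{H^1}^2$. Using $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^q}$ and Jensen's inequality over the ghost inputs, we obtain

$$
\frac1n\int\mathbb E\Big(\sum_{i>n}\psi(X_i,u)^4\Big)^{1/2}d\nu\le n^{1/q-1}\int\|\psi(\cdot,u)\|_{2q}^2\,d\nu\le C_m(1+m)n^{-2/m}.
$$

Averaging over $(S,\omega)$ gives $\varrho(\tilde e)=O_m(n^{-2/m})$. ∎

### B.7 Proof of Theorem 6

Let $p_x$ be the density of $\Theta_x$, and let $\gamma$ be the standard Gaussian density. Every mean has norm one, so $I(X;U)\le\mathbb ED_{KL}(p_X\|\gamma)=1/2$.

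**The true error.** By Theorem 2, Jensen's inequality and Cauchy–Schwarz,

$$
\Gamma(e)\le\frac2{\sqrt n}\int\sqrt{\mathbb Ep_X^2}\le\frac2{\sqrt n}\Big(\mathbb E\int\frac{p_X^2}\gamma\Big)^{1/2}=\frac{2\exp(1/2)}{\sqrt n}<\frac4{\sqrt n}.
$$

**The conditional bound.** Call an example *isolated* if its input has inner product at most $m/2$ with the input of every other training example. By Hoeffding's inequality, a training example or a fresh example is isolated with probability at least $1-n\exp(-m/8)\ge15/16$.

The mean of an isolated fresh example is at distance at least one from every training mean. Theorem 1 gives

$$
\Gamma_{\rm cond}(e)\ge\frac{\mathbb E\mathsf W_{\rm TV}}{\sqrt2}\ge\frac{15}{16\sqrt2}\big(2\Phi(1/2)-1\big)>\frac14.
$$

**Lower bound on $\Gamma_{\rm all}$.** Let $k=\lceil32\log(16n)\rceil$, and let $\bar U$ be the average of $k$ latent samples. Give training example $j$ the score $\langle\bar U,X_j\rangle/\sqrt m$. On input $x$, this score is Gaussian with mean $\langle x,X_j\rangle/m$ and variance $1/k$. If exactly one score exceeds $3/4$, the decoder outputs the corresponding label. Otherwise it guesses uniformly.

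For an isolated example, every mean score is at distance at least $1/4$ from the threshold. With probability at least $1-n\exp(-k/32)\ge15/16$, each score is on the same side of the threshold as its mean. So the expected empirical risk is at most $1/8$, and the expected population risk is at least $7/16$. Hence

$$
\Gamma_{\rm all}(e)\ge\Lambda(e)\ge\frac5{16k}=\Omega(1/\log n).
$$

**Upper bound on $\Gamma_{\rm all}$.** Let $\tilde e\preceq e$. As before, $\Gamma(\tilde e)\le2\varrho(\tilde e)$. The scheme with $\Pi=\mathrm{id}$ and $C=(S,\omega)$ shows that $I(X;\tilde U|S,\omega)\le1/2$ for a fresh input $X$.

Let $\tilde p_x$ be the density of $\tilde\Theta_x$ relative to $\mathbb E_X\tilde\Theta_X$. Since $z\log(1/z)\le1/2$ on $[0,1]$, we have $\mathbb E[\log\tilde p_X(\tilde U)]_+\le1$.

Following the usual soft-covering argument [11], split each density according to whether it exceeds $\sqrt n$. Bound the lower parts by Jensen's inequality, using $\mathbb E_X\tilde p_X=1$. Bound the $\ell^2$ norm of the upper parts by their $\ell^1$ norm. With Markov's inequality, this gives

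$$
\varrho(\tilde e)\le n^{-1/4}+\mathbb P\big(\tilde p_X(\tilde U)>\sqrt n\big)\le n^{-1/4}+\frac2{\log n}.
$$

Therefore $\Gamma_{\rm all}(e)=O(1/\log n)$. ∎
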